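\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\Box$\medskip}
\newcommand{\SLTu}{SLT$^u$}

\begin{document}

\title{\Large\bf SLT-Resolution for the Well-Founded Semantics:\\
Counterexamples, a Repair and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
SLT-resolution is a linear tabling method, due to Shen, Yuan and You, for
evaluating queries under the well-founded semantics. Their main theorem
asserts that it is sound and complete for programs with the
bounded-term-size property and non-floundering queries. As stated in the
arXiv version of their paper, this theorem is false. Each of its five
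points fails on a small function-free program.

In this paper, we repair the method by also tabling temporarily undefined
answers, and by declaring an atom false only when it has no answer of either
kind. We give a short, self-contained proof that the repaired method
terminates and satisfies all five points. We assume a local computation
rule, as in the original, and that the trees built by the repaired method
have bounded term size and do not flounder. The size bound thus covers the
undefined answers too. We show that if it is imposed on the original trees
alone, then no terminating procedure can satisfy the theorem.
\end{abstract}

\section{Introduction}

The well-founded semantics \cite{VRS91} makes each ground atom of a general
logic program true, false or undefined. Global SLS-resolution
\cite{Prz89,Ross92} evaluates it top-down but need not terminate.
SLG-resolution \cite{CW96} obtains termination by tabling, at the price of
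suspending and resuming subgoals. Shen, Yuan and You \cite{SYY00} proposed
{\em SLT-resolution} in order to have tabling together with the {\em linear},
stack-based search of Prolog. It builds a finite tree by cutting loops,
stores the answers found, and builds the tree again until nothing new
appears. Their main result, \cite[Theorem 4.8]{SYY00}, asserts soundness
and completeness in five points. It comes at the end of a chain of twenty
lemmas, theorems and corollaries.

Can this result be proved more simply? For the procedure as published it
cannot be proved at all. Cutting a loop loses answers. Iteration recovers
the true ones, because they are tabled, but it does not recover the
undefined ones. Once these are tabled as well, the five points hold and
have a short proof. Our results are as follows.

\begin{itemize}
\item
We give three function-free programs which together refute all five points
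for the original procedure. On one of them, which is stratified, it
reports a false atom as true (Section \ref{sec-counter}).

\item
We define {\em \SLTu-resolution}. It keeps the loop check, the linear
construction of trees and the way results are read off. It adds a table of
undefined answers and has a simpler test for negative answers. On positive
programs it is the original procedure (Section \ref{sec-repair}).

\item
We prove that \SLTu-resolution with a local computation rule terminates and
satisfies the five points, provided that its trees have bounded term size
and do not flounder (Theorems \ref{th-term} and \ref{th-main}). The size
bound is automatic for function-free programs. In general it cannot be
confined to the trees of the original procedure (Remark \ref{rem-size}).
\end{itemize}

The correctness proof consists of two inductions, one along a derivation
and one on the rank of an atom, and one use of the minimality of a least
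fixpoint. It never transforms a derivation, and it does not match the rounds
of the procedure with the stages of the well-founded model. No result of
\cite{SYY00} is used. We make no claim about the optimizations and time
bounds in Section 5 of that paper.

\subsection{Notation and Terminology}

We follow \cite{Ld87}. Throughout, $P$ is a finite general logic program
and $G_0=\,\leftarrow A$ is a top goal, where $A$ is an atom. Goals and
substitutions are written in the language of $P$, to which their symbols
are added if necessary. The Herbrand base is $H$. For a set $S$ of atoms,
$[S]$ is the set of their ground instances and
$\neg.S=\{\neg B\mid B\in S\}$. Tables are sets of atoms up to variable
renaming, and clauses are renamed apart before use. The {\em augmented
program} is $\bar P=P\cup\{\bar p(\bar f(\bar c))\}$, where $\bar p$,
$\bar f$ and $\bar c$ are new symbols.

A {\em computation rule} $R$ selects a literal from a goal. Its choice
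depends only on the derivation leading to the goal, up to renaming. We
assume that $R$ is {\em local} \cite{Vie89}: after an atom has been resolved
with a clause, the literals stemming from the body of that clause are
selected before all others. The fixed-position rules assumed in
\cite{SYY00} are local. All examples use the left-most rule.

\section{The Well-Founded Semantics}

Let $I$ be a consistent set of ground literals. $T_P(I)$ is the set of heads
of those ground instances of clauses of $P$ whose bodies lie in $I$. A set
$U\subseteq H$ is {\em unfounded} w.r.t.\ $I$ if every ground clause with
head in $U$ has a body literal whose complement is in $I$, or a positive
body literal in $U$. Let $U_P(I)$ be the union of all such sets. The
{\em well-founded model} $WF(P)$ is the least $I$ that contains
$T_P(I)\cup\neg.U_P(I)$ \cite{VRS91}.

We work with Van Gelder's description of this model.

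\begin{definition}
{\em
For $J\subseteq H$, let $\Gamma(J)$ be the least set of ground atoms such
that $B\in\Gamma(J)$ whenever
$B\leftarrow B_1,\dots,B_k,\neg D_1,\dots,\neg D_l$ is a ground instance of
a clause of $P$ with all $B_i\in\Gamma(J)$ and all $D_j\notin J$. The
{\em rank} of $B\in\Gamma(J)$ is the first stage at which this rule
generates it.
}
\end{definition}

$\Gamma$ reverses inclusions, so $\Gamma^2$ preserves them. Let $W$ be the
least fixpoint of $\Gamma^2$ and let $V=\Gamma(W)$. Then $\Gamma(V)=W$.
Since $V$ is also a fixpoint of $\Gamma^2$, we have $W\subseteq V$. By the
Knaster--Tarski theorem,
\begin{equation}
\Gamma^2(J)\subseteq J\quad\mbox{implies}\quad W\subseteq J. \label{least}
\end{equation}
The next result is standard. We include its proof for completeness.

\begin{theorem}[\cite{VG93}]
\label{th-afp}
$W$ is the set of atoms that are true in $WF(P)$, and $V$ is the set of
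atoms that are not false in $WF(P)$.
\end{theorem}

\begin{proof}
Let $I=W\cup\neg.(H-V)$. Then $T_P(I)\subseteq\Gamma(V)=W$. No set $U$ that
is unfounded w.r.t.\ $I$ meets $V=\Gamma(W)$, because the clause generating
an atom of least rank in $U\cap V$ would violate the definition. Hence
$WF(P)\subseteq I$.

Conversely, let $W_0$ and $V_0$ be the sets of true and of non-false atoms
of $WF(P)$. Closure under $T_P$ gives $\Gamma(V_0)\subseteq W_0$. The set
$H-\Gamma(W_0)$ is unfounded w.r.t.\ $WF(P)$, so
$V_0\subseteq\Gamma(W_0)$. Thus $\Gamma^2(W_0)\subseteq W_0$. By
(\ref{least}), $W\subseteq W_0$, and so
$V_0\subseteq\Gamma(W_0)\subseteq V$. Hence $I\subseteq WF(P)$.
\end{proof}

\section{SLT-Trees and SLT-Resolution}

In this section, we define the trees, show where the original procedure
fails, and repair it.

The trees use three finite tables: $TB_t$ for positive answers, $TB_u$ for
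temporarily undefined answers, and $TB_f$ for ground atoms found to be
false. A special subgoal $u^*$ records that something undefined has been
assumed. It is never selected, and a goal keeps at most one copy of it, at
the right end.

Loops are detected through ancestors. An atom resolved with a clause of $P$
is the {\em parent} of the body literals so introduced, and these keep their
parent when they are instantiated. A selected literal $\neg D$ is the parent
of the root atom $D$ of the child tree described below. {\em Ancestors} are
parents, parents of parents, and so on, each taken in the form it had when
it was selected. A clause of $P$ is {\em looping} for a selected atom $B$ if,
on the path to $B$, it was applied to an ancestor of $B$ that is a variant
of $B$.

\begin{definition}[SLT-trees]
\label{def-tree}
{\em
The {\em SLT-tree} $T_{G_0}$ has root $G_0$. A node with goal $G$ is treated
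as follows.
\begin{enumerate}
\item
If $G$ is empty, the node is a {\em success} leaf. If $G$ consists of $u^*$
alone, it is an {\em undefined} leaf.

\item
If $R$ selects an atom, the children are the resolvents of $G$ on that atom
with the non-looping clauses of $P$, with the facts $E\in TB_t$, and with
the clauses $E\leftarrow u^*$ for $E\in TB_u$. If there are none, the node
is a {\em failure} leaf.

\item
Suppose $R$ selects $\neg D$. If $D$ is not ground, the node is a
{\em flounder} leaf. If $D\in TB_f$, the only child is $G$ without $\neg D$.
Otherwise a {\em child tree} $T_{\leftarrow D}$, built by the same rules, is
attached to the node. If it has a success leaf, the node is a failure leaf.
If not, the only child is $G$ with $\neg D$ replaced by $u^*$, and we say
that $D$ is {\em delayed}.
\end{enumerate}
The {\em generalized SLT-tree} $GT$ consists of $T_{G_0}$ and all trees
attached below it. The set of atoms delayed in $GT$ is denoted by $\Delta$.
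}
\end{definition}

A branch to a success leaf delays no atom. So the test in point 3 does not
depend on further child trees, and the definition is not circular. As in
\cite{SYY00}, we consider only computations without flounder leaves. For
these, the case $TB_u=\emptyset$ is \cite[Definition 3.3]{SYY00}.

\begin{definition}
{\em
Let an atom $B$ be selected at a node $N$. A {\em sub-refutation} of $B$ is
a path from $N$, within one SLT-tree, that ends as soon as $B$ and all
literals stemming from it (other than $u^*$) have been removed. Its
{\em answer} is $B\theta$, where $\theta$ is the composition of the mgus on
the path. The answer is {\em undefined} if some step of the path delays an
atom or uses $TB_u$, and {\em positive} otherwise.
}
\end{definition}

\begin{definition}[{\cite[Definition 3.8]{SYY00}}]
\label{def-out}
{\em
Let $T_{G_0}$ be the top tree when the computation stops. $G_0$ is
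{\em true with an answer} $A\theta$ if $A\theta$ is an instance of the
answer of a branch of $T_{G_0}$ that ends in a success leaf. It is
{\em false} if all branches end in failure leaves. It is {\em undefined} if
it is not false and $T_{G_0}$ has no success leaf.
}
\end{definition}

\subsection{Counterexamples to the Original Theorem}
\label{sec-counter}

The original procedure \cite[Definitions 3.6 and 3.7]{SYY00} has no table
$TB_u$. It rebuilds $GT$ and adds the positive answers to $TB_t$ until no
new one appears. It then applies the following test to each selected literal
$\neg D$. Let $S$ be the set of subgoals selected at the leaves of the
sub-derivations for $D$, that is, of the partial branches that work on $D$.
If all sub-derivations for $D$ and for the members of $S$ end in failure
leaves, then $D$ enters $TB_f$. The whole process is repeated until $TB_f$
stops growing.

Theorem 4.8 of \cite{SYY00} asserts, for this procedure, the five points
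listed in Theorem \ref{th-main} below. The following programs are
function-free and do not flounder, so they meet its hypotheses.

\begin{example}
\label{ex1}
{\em
Let $G_0=\,\leftarrow q$ and let $P_1$ be
\[
\begin{array}{lll}
C_1:\ q\leftarrow p(X),t(X). & \quad C_3:\ p(a)\leftarrow\neg w.
 & \quad e(a,b).\quad e(b,c).\\
C_2:\ p(X)\leftarrow p(Y),e(Y,X). & \quad C_4:\ w\leftarrow\neg w.
 & \quad t(c).
\end{array}
\]
In $WF(P_1)$ the atom $w$ is undefined, and hence so are $p(a)$, $p(b)$,
$p(c)$ and $q$. Since $C_2$ is looping for $p(Y)$, the top tree has just two
branches:
\[
\begin{array}{l}
q\ \Rightarrow\ p(X),t(X)\ \Rightarrow_{C_3}\ \neg w,t(a)\ \Rightarrow\
t(a),u^*\\[1mm]
q\ \Rightarrow\ p(X),t(X)\ \Rightarrow_{C_2}\ p(Y),e(Y,X),t(X)\
\Rightarrow_{C_3}\ \neg w,e(a,X),t(X)\\
\qquad\Rightarrow\ e(a,X),t(X),u^*\ \Rightarrow\ t(b),u^*
\end{array}
\]
Both fail. The only positive answer is $e(a,b)$, which is already a fact.
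The atom $w$ has an undefined sub-derivation and does not enter $TB_f$. So
the procedure reports that $q$ is false, against points 2 and 3.
}
\end{example}

\begin{example}
\label{ex2}
{\em
Obtain $P_2$ from $P_1$ by replacing $C_4$ with $w\leftarrow w$ and adding
$s\leftarrow\neg q$. This program is stratified, with $w$ false, $q$ true
and $s$ false. Let $G_0=\,\leftarrow s$. While $TB_f$ is empty, $w$ is
delayed, and the child tree for $q$ consists of the two failed branches
above. Here $S=\{t(a),t(b)\}$, and both atoms fail. So $q$ enters $TB_f$,
and the next tree reports that $s$ is true, against points 1, 2 and 4.
}
\end{example}

\begin{example}
\label{ex3}
{\em
Let $P_3=\{g\leftarrow\neg h,\ \ h\leftarrow g,v\}$ and
$G_0=\,\leftarrow g$. The atoms $v$ and $h$ are false, so $g$ is true. The
top tree is $g\Rightarrow\neg h\Rightarrow u^*$. The child tree is
$h\Rightarrow g,v$, which fails because the only clause for $g$ is looping.
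Here $S=\{g\}$, and $g$ has an undefined sub-derivation at the root. So
nothing is tabled and $g$ is reported undefined, against points 1, 3 and 5.
}
\end{example}

The faulty step in \cite{SYY00} is point 2 of Theorem 3.8. One direction of
its proof shortens a derivation by removing a loop. This discards bindings
that later literals need, such as $X=c$ in $P_1$. The other direction
overlooks the literals that follow a cut subgoal, such as $v$ in $P_3$.

A better inspection of the same tree would not help. Deleting the fact
$t(c)$ from $P_1$ makes $q$ false, and adding the fact $v$ to $P_3$ makes
$g$ undefined, yet neither change affects the generalized tree. The tree
itself has to explore more.

\subsection{The Repaired Procedure}
\label{sec-repair}

\begin{definition}[\SLTu-resolution]
\label{def-sltu}
{\em
Start with three empty tables. Repeatedly build $GT$ for the current tables
and carry out the first of the following steps that applies.
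\begin{enumerate}
\item
If $GT$ has positive answers not in $TB_t$, add them to $TB_t$ and empty
$TB_u$.
\item
If $GT$ has undefined answers not in $TB_u$, add them to $TB_u$.
\item
If $\Delta-[TB_u]$ is not empty, add its members to $TB_f$ and empty $TB_u$.
\item
Stop, and read off the result by Definition \ref{def-out}.
\end{enumerate}
We call $GT$ {\em saturated} if neither step 1 nor step 2 applies.
}
\end{definition}

Each tree can still be built depth-first with a stack, since $TB_u$ only
supplies further clauses. For a positive program, steps 2 and 3 never apply
and we have the original procedure.

\begin{example}
{\em
For $P_3$, the first tree puts $g$ into $TB_u$. In the second tree the
looping call to $g$ uses this answer, reaches $v$ and fails. So $h$ is
delayed but has no answer, and it enters $TB_f$. The third tree proves $g$.
For $P_1$, the final table $TB_u$ is $\{w,p(a),p(b),p(c),q\}$, and $q$ is
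undefined. For $P_2$, step 3 puts $w$ into $TB_f$, but not $q$, which has an
undefined answer by then. Afterwards $q$ is proved and $s$ fails.
}
\end{example}

\begin{definition}
\label{def-bts}
{\em
$P$ has the {\em bounded-term-size} property if there is a function $f$ such
that, for top goals with arguments of size at most $n$, all subgoals and
answers in the trees built by the procedure have arguments of size at most
$f(n)$. $G_0$ is {\em non-floundering} if none of the trees built for it has
a flounder leaf.
}
\end{definition}

These are the hypotheses of \cite{SYY00}, now applied to the trees of
\SLTu-resolution.

\section{Soundness and Completeness of \SLTu-Resolution}

Throughout this section, $R$ is local, $P$ has the bounded-term-size
property, and $G_0$ is non-floundering.

\begin{theorem}
\label{th-term}
Under these assumptions, \SLTu-resolution builds only finite trees and
terminates.
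\end{theorem}

\begin{proof}
Up to renaming, there are only finitely many atoms within the size bound
over the symbols of $P$ and $G_0$, say $m$. Fix a path in $GT$. The literals
selected on it form a finitely branching tree under the parent relation.
Along a chain of ancestors, no clause is applied twice to variants of the
same atom. So a chain contains at most $m|P|$ atoms with children, and is
finite. By K\"onig's lemma the path is finite. As $GT$ is finitely
branching, it is finite too.

Each of steps 1--3 increases the pair $(|TB_t|+|TB_f|,\ |TB_u|)$
lexicographically, and no table has more than $m$ members.
\end{proof}

Call a ground atom {\em relevant} if it is an instance of an atom selected
in $GT$. Every delayed atom is relevant, being the root of a child tree.
We shall also use the following observation.
\begin{itemize}
\item[$(*)$]
Suppose that step 1 does not apply to $GT$, and that $\neg D$ is selected at
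a node, with $D\notin TB_f$. If $D\in[TB_t]$, the node is a failure leaf.
Otherwise $D$ is delayed there.
\end{itemize}
Indeed, if $D\in[TB_t]$ then $T_{\leftarrow D}$ succeeds in one step.
Conversely, if $T_{\leftarrow D}$ has a success leaf, then $D$ is a positive
answer and so is in $TB_t$.

The first two lemmas compare answers with $\Gamma(J)$, for a set
$J\subseteq H$ that we shall choose in several ways.

\begin{lemma}
\label{lem-sound}
Suppose that a sub-refutation selects $\neg D$ only for $D\notin J$, and that
all ground instances of the tabled answers it uses are in $\Gamma(J)$. Then
all ground instances of its answer are in $\Gamma(J)$.
\end{lemma}

\begin{proof}
Fix a ground instance of the answer. Instantiate each step by the subsequent
mgus, and then by a grounding substitution that yields this instance. Each
selected atom becomes either an instance of a tabled answer used on the path,
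or the head of a ground instance of a clause of $P$ whose body literals are
selected later on the path. By induction from the last step to the first,
all these atoms are in $\Gamma(J)$.
\end{proof}

\begin{lemma}
\label{lem-cover}
Let $GT$ be saturated and let $B\in\Gamma(J)$ be relevant.
\begin{enumerate}
\item If $[TB_t]\subseteq J$, then $B\in[TB_t\cup TB_u]$.
\item If $[TB_t]\cup\Delta\subseteq J$, then $B\in[TB_t]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $TB$ be $TB_t\cup TB_u$ in case 1 and $TB_t$ in case 2. We use induction
on the rank of $B$. Let $B\leftarrow L_1,\dots,L_n$ be the ground instance
of a clause $C$ of $P$ that generates $B$. Among the nodes of $GT$ whose
selected atom $B'$ has $B$ as an instance, choose one nearest to the root.
Then no ancestor of $B'$ is a variant of $B'$. So $C$ is not looping, and
the node has a child obtained with $C$.

We descend from this child, removing one body literal of $C$ at each step.
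We maintain a substitution that maps the current instance of $B'$ to $B$,
and each remaining body literal to the corresponding $L_i$. It exists at the
child because the unifier is most general. As $R$ is local, the next
selected literal $L$ is one of the remaining body literals. Let it
correspond to $L_i$.

If $L$ is positive, then $L_i$ is relevant and has smaller rank than $B$.
By induction, $L_i$ is an instance of some $E\in TB$. Tabled answers are
available at every node, so we can resolve $L$ with $E$. The unifier is
again most general, so the required substitution still exists.

If $L$ is negative, it is ground, so $L=L_i=\neg D$ with $D\notin J$. Then
$D\notin[TB_t]$. Either $D\in TB_f$, or $D$ is delayed by $(*)$, and in both
cases $L$ is removed. In case 2 we have $D\notin\Delta$, so it is removed
without delay.

After $n$ steps we have a sub-refutation of $B'$ whose answer has $B$ as an
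instance. In case 2 this answer is positive. Since $GT$ is saturated, the
answer is in $TB$.
\end{proof}

\begin{lemma}
\label{lem-inv}
At all times, $[TB_t]\subseteq W$ and $TB_f\cap V=\emptyset$.
\end{lemma}

\begin{proof}
Both statements hold initially. Assume that they hold when $GT$ is built.
A sub-refutation with a positive answer uses no table other than $TB_t$ and
$TB_f$. By Lemma \ref{lem-sound} with $J=V$, the ground instances of that
answer are in $\Gamma(V)=W$. An atom $D$ added in step 3 is relevant, and
$GT$ is then saturated. We have $D\notin[TB_u]$, and $D\notin[TB_t]$ by
$(*)$. By Lemma \ref{lem-cover}(1) with $J=W$, $D\notin\Gamma(W)=V$.
\end{proof}

It remains to see that the procedure does not stop too early. The idea is to
remove the delayed atoms from $W$ and to check that the remaining set still
satisfies the premise of (\ref{least}).

\begin{lemma}
\label{lem-final}
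When the procedure stops, every relevant atom $B$ satisfies
\[
B\in W\iff B\in[TB_t],\qquad\quad B\in V\iff B\in[TB_t\cup TB_u].
\]
\end{lemma}

\begin{proof}
Let $GT$ be the final tree, and put $J=W-\Delta$. By Lemma \ref{lem-inv},
$J$ is disjoint from $TB_f\cup\Delta$, and
$[TB_t]\subseteq W\subseteq\Gamma(W)\subseteq\Gamma(J)$.

We first show that $[TB_u]\subseteq\Gamma(J)$. Since $TB_u$ was last empty,
only step 2 has changed the tables. By $(*)$, all trees built in this period
treat a selected negative literal in the same way. As $TB_u$ has only grown,
each of them is part of $GT$. So a sub-refutation that produced a member of
$TB_u$ selects $\neg D$ only for $D\in TB_f\cup\Delta$. The tabled answers
it uses are in $TB_t$ or are earlier members of $TB_u$. The claim follows
from Lemma \ref{lem-sound}, by induction on the order of insertion.

Step 3 does not apply, so $\Delta\subseteq[TB_u]\subseteq\Gamma(J)$. We may
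therefore use Lemma \ref{lem-cover}(2) with $\Gamma(J)$ in place of $J$:
\begin{equation}
\mbox{every relevant atom in $\Gamma^2(J)$ is in $[TB_t]$.} \label{key}
\end{equation}
The atoms of $\Delta$ are relevant, and by $(*)$ they are not in $[TB_t]$.
So $\Gamma^2(J)$ is disjoint from $\Delta$, and
\[
\Gamma^2(J)\ \subseteq\ \Gamma^2(W)-\Delta\ =\ J.
\]
By (\ref{least}), $J=W$. Now (\ref{key}) and Lemma \ref{lem-inv} give the
first equivalence. For the second, we have shown that
$[TB_t\cup TB_u]\subseteq\Gamma(J)=V$, and the converse for relevant atoms
is Lemma \ref{lem-cover}(1).
\end{proof}

We can now prove the statement of \cite[Theorem 4.8]{SYY00} for the repaired
procedure.

\begin{theorem}
\label{th-main}
Let $G_0=\,\leftarrow A$ be evaluated in $P$ by \SLTu-resolution with a
local computation rule. Assume that $P$ has the bounded-term-size property
and that $G_0$ is non-floundering (Definition \ref{def-bts}). Let $\theta$
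be a substitution for the variables of $A$, and let $\bar p$, $\bar f$ and
$\bar c$ occur in neither $A$ nor $\theta$. Then:
\begin{enumerate}
\item
$WF(P)\models\exists(A)$ iff $G_0$ is true with some instance of $A$ as an
answer.
\item
$WF(P)\models\neg\exists(A)$ iff $G_0$ is false.
\item
$WF(P)$ satisfies neither $\exists(A)$ nor $\neg\exists(A)$ iff $G_0$ is
undefined.
\item
If $G_0$ is true with an answer $A\theta$, then
$WF(P)\models\forall(A\theta)$.
\item
If $WF(\bar P)\models\forall(A\theta)$, then $G_0$ is true in $P$ with an
answer $A\theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider the final tree $T_{G_0}$. By saturation, the answer of a branch
ending in a success leaf is in $TB_t$, and the answer of a branch ending in
an undefined leaf is in $TB_u$. Conversely, let $B$ be a ground instance of
$A$. If $B$ is in $[TB_t]$ (resp.\ $[TB_u]$), one step from the root gives a
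success (resp.\ undefined) leaf whose answer has $B$ as an instance. Since
$B$ is relevant, Lemma \ref{lem-final} and Theorem \ref{th-afp} yield:
\begin{itemize}
\item[(a)]
$B$ is true iff it is an instance of the answer at some success leaf;
\item[(b)]
$B$ is not false iff it is an instance of the answer at some success leaf or
undefined leaf.
\end{itemize}
Every answer has a ground instance, and every branch ends in a success,
undefined or failure leaf. So (a) gives points 1 and 4, (b) gives point 2,
and point 3 follows from points 1 and 2.

For point 5 we use the same device as \cite{SYY00}. The computation is the
same for $\bar P$ as for $P$, because $\bar p$ is never called. So (a) holds
for $WF(\bar P)$ too. Let $X_0,\dots,X_k$ be the variables of $A\theta$, and
let $\alpha$ map $X_i$ to $\bar f^i(\bar c)$. Then $A\theta\alpha$ is true
in $WF(\bar P)$, so $A\theta\alpha=E\beta$ for some $\beta$ and some answer
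$E$ at a success leaf. Neither $E$ nor $A\theta$ contains $\bar f$ or
$\bar c$. Replacing each maximal subterm $\bar f^i(\bar c)$ by $X_i$ on both
sides therefore shows that $A\theta$ is an instance of $E$.
\end{proof}

\begin{remark}
\label{rem-size}
{\em
With function symbols, a size bound may hold for the trees of the original
procedure and fail for ours. No repair can make do with the former bound.
Take a deterministic two-counter machine, and write its configurations as
terms $k(i,x,y)$. In $P_1$, replace $a$ in $C_3$ by the initial
configuration. Replace the facts for $e$ by finitely many facts describing
one machine step, such as $e(k(1,X,Y),k(2,s(X),Y))$. Replace $t(c)$ by a
fact describing the halting configurations. Then $q$ is undefined if the
machine halts, and false otherwise.

Run the original procedure on any top goal. It uses $C_2$ at most twice on a
branch. It tables only instances of the facts for $e$ and $t$, and these
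give no new resolvents. So the run is finite, and it does not flounder. Up
to renaming there are finitely many top goals of each size, so the original
trees obey a size bound. A terminating procedure that satisfied point 2 for
all these programs would decide the halting problem for two-counter
machines, which is impossible \cite{Min67}.
}
\end{remark}

\section{Related Work}

The closest work is \cite{SYY00}, from which we take the trees, the loop
check, the subgoal $u^*$ and the statement of the theorem. Our
counterexamples concern its arXiv text; we have not compared the journal
version. Its authors later proposed SLTNF-resolution \cite{SYY04}, whose
correctness is argued by comparison with Global SLS-resolution. As defined
in the arXiv version, that procedure also tables only true answers, and a
looping call may use nothing else. On $P_1$ with the left-most rule it
therefore never reaches the fact $t(c)$. It behaves identically with and
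without this fact, although $q$ is undefined in one case and false in the
other. So it does not provide a correct substitute for the original theorem.
We know of no earlier report of these failures.

The ingredients of the repair are known. Chen and Warren keep undefined or
conditional answers in tables \cite{CW93,CW96}, and Bidoit and Legay
\cite{BL90} gave an early top-down procedure for the well-founded semantics.
Recomputing the possibly true atoms whenever more is known is the principle
of the alternating fixpoint \cite{VG93}. Goal-directed bottom-up versions of
it are due to Kemp, Srivastava and Stuckey \cite{KSS95} and to Morishita
\cite{Mor96}; see \cite{BDFZ01} for a comparison. Iterating a depth-first
search until its tables are stable goes back to Dietrich \cite{Die87}; see
also \cite{ZSS08}.

As for the proof, Lemma \ref{lem-sound} is the usual soundness argument for
SLD-resolution. Lemma \ref{lem-cover} adapts the familiar induction on proof
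trees behind the completeness of SLD-resolution and of tabling for positive
programs \cite{Sta90,TS86,Vie89}. What we add is the application to
SLT-trees. The occurrence of a call nearest to the root is unaffected by the
loop check, so loops need no analysis. The single set $W-\Delta$ then
disposes of negation, even though the set of relevant atoms changes during
the computation.

\section{Conclusion}

The soundness and completeness theorem for SLT-resolution is false as stated
in \cite{SYY00}, because undefined answers are lost when loops are cut.
Tabling these answers gives a linear procedure for which all five points of
the theorem follow from four short lemmas, under a local computation rule,
bounded term size and the absence of floundering. Whether the optimizations
and time bounds of \cite{SYY00} carry over to it is left open here.

\end{document}
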